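# An inertial shrinking projection algorithm for split variational inclusion and fixed point problems with unbounded or nonlinear operators in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ngwepe, Jolaoso, Aphane and Adiele proved strong convergence of an inertial shrinking projection method for a split variational inclusion and fixed point problem in which two Banach spaces are linked by a bounded linear operator $A$. We study how far this hypothesis on $A$ can be relaxed. In separable, uniformly convex and uniformly smooth spaces, we give an inertial shrinking method that converges strongly to a solution of every consistent problem, provided that the graph of $A$ is a countable union of weakly compact sets. The mapping $A$ may be unbounded, nonclosable or nonlinear; in this generality the subproblems can be nonconvex. For linear operators with Borel graph, the condition is also necessary: without it, no deterministic method based on resolvent evaluations converges, even weakly, to a solution of every consistent problem. For closed, densely defined linear operators, the subproblems can be taken convex, with one value of the adjoint used per iteration. Among these operators, the bounded ones are exactly those for which a deterministic resolvent method can always find the solution of least norm.

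**Keywords:** split inclusion problem, shrinking projection, unbounded operator, weak compactness, Bregman distance

**MSC 2020:** 47J25, 47H05, 65J15, 54H05

## 1 Introduction

Throughout, $E_1$ and $E_2$ are uniformly convex and uniformly smooth real Banach spaces, and $B_i:E_i\to 2^{E_i^*}$, $i=1,2$, are maximal monotone. Given a closed convex set $C\subset E_1$, a Bregman weak relatively nonexpansive mapping $T:E_1\to E_1$ and a mapping $A:\operatorname{dom}A\subset E_1\to E_2$, we seek
$$x\in C\cap\operatorname{dom}A\quad\text{with}\quad Tx=x,\quad 0\in B_1x,\quad 0\in B_2(Ax). \tag{1}$$
We write $\mathrm{Sol}$ for the solution set and call the problem *consistent* if $\mathrm{Sol}\neq\emptyset$.

Problems of this kind originate in the split feasibility problem of Censor and Elfving [5]. For bounded linear $A$ between Hilbert spaces, Byrne, Censor, Gibali and Reich [3] studied the iteration
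$$x_{n+1}=J_\lambda^{B_1}\bigl(x_n-\mu A^*(I-J_\lambda^{B_2})Ax_n\bigr),\qquad 0<\mu<2/\|A\|^2,$$
where $J_\lambda^{B_i}$ are the resolvents. Takahashi [21] treated split problems in Banach spaces by the shrinking projection method of [22], and Tang [23] gave an inertial method that does not need the value of $\|A\|$. Ngwepe, Jolaoso, Aphane and Adiele [16] worked in $p$-uniformly convex and uniformly smooth spaces. In the notation of Section 2, their scheme is
$$\begin{cases}
w_n=J^{-1}\bigl(Jx_n+\theta_n(Jx_n-Jx_{n-1})\bigr),\\
y_n=\mathrm{Res}^{\lambda B_1}J^{-1}\bigl(Jw_n-\mu_nA^*J(I-\mathrm{Res}^{\lambda B_2})Aw_n\bigr),\\
z_n=J^{-1}\bigl(\beta_nJw_n+(1-\beta_n)(\delta_nJy_n+(1-\delta_n)JTy_n)\bigr),\\
C_{n+1}=\{w\in C_n:\Delta_p(w,z_n)\le\Delta_p(w,w_n)\},\qquad x_{n+1}=\Pi_{C_{n+1}}x_0,
\end{cases}\tag{2}$$
with self-adaptive $\mu_n$. Their main result [16, Theorem 4.1] asserts that $x_n\to\Pi_{\mathrm{Sol}}x_0$.

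Related work covers other extensions. Combettes and Nguyen [7] solve composite inclusions in reflexive spaces, Bauschke, Chen and Wang [2] avoid demiclosedness, and Uba [24] allows nonsummable errors in inertial shrinking schemes. The linking operator, however, is bounded and linear in [3, 7, 16, 21, 23], and also in the recent formulation of split inverse problems in [4]. Smooth nonlinear operators have been considered in finite dimensions, with convergence to stationary points of a proximity function [25].

Boundedness excludes constraints on derivatives or boundary values of functions in $L^r$. A self-adaptive step size does not remove this restriction: for unbounded $A$, the vector $Aw_n$ need not exist and $\mathrm{Sol}$ need not be closed. We therefore ask for which $A$ problem (1) can be solved by a convergent iteration. Our contributions are as follows.

(i) In separable spaces, we prove strong convergence to a solution for every $A$, linear or not, whose graph is a countable union of weakly compact sets (Theorem 4.1). The subproblems may be nonconvex.

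(ii) In separable spaces, and for linear $A$ with Borel or analytic graph, this condition is necessary for *any* deterministic resolvent method to solve all consistent problems (Theorem 5.2).

(iii) For closed linear $A$, a version with convex subproblems converges to the nearest solution in a graph Bregman distance. For nonlinear $A$ with weakly sequentially closed graph, the same limit is obtained from generic starting points if the inertial parameters tend to zero (Theorem 4.2). For bounded linear $A$ we recover the conclusion of [16] (Corollary 4.4).

(iv) For every closed, densely defined, unbounded linear $A$ between separable spaces, no deterministic resolvent method always converges to $\Pi_{\mathrm{Sol}}0$ (Theorem 5.3). Thus the limit in (iii) has to differ from the one in [16].

Several ingredients are classical. We use a product space, as in Pierra [18], and separate cuts in the two spaces, as Reich and Tuyen [20] do for bounded operators. Graph penalties [8] and weakly closed nonlinear operators [9] come from regularization theory. Generic uniqueness of nearest points goes back to Stechkin and Lau [13]. Our tie-breaking rule is in the spirit of the selection theorem of Kuratowski and Ryll-Nardzewski [12]. The negative results combine resisting oracles [15] with Baire category and a theorem of Hurewicz; the question of whether a single limit suffices is that of Hansen's solvability complexity index [10].

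Section 2 collects the tools. Section 3 states the algorithm, and Section 4 proves convergence. Section 5 contains the necessity results. Examples, a discussion and the conclusion follow.

## 2 Preliminaries

Fix $1<p<\infty$ and let $1/p+1/q=1$. Let $X$ be $E_1$ or $E_2$. The duality mapping $J=J_p^X$ is the gradient of $\|\cdot\|^p/p$. It is a homeomorphism of $X$ onto $X^*$ and is bounded on bounded sets. The space $X$ is reflexive and has the Kadec–Klee property: $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$. See [6].

The Bregman distance
$$\Delta_p(x,y)=\frac{\|x\|^p}{p}-\langle Jy,x\rangle+\frac{\|y\|^p}{q}$$
is nonnegative, continuous, coercive in each variable and strictly convex in the first. For a nonempty closed convex set $D$, the Bregman projection $\Pi_Dy$ minimizes $\Delta_p(\cdot,y)$ on $D$, and
$$\Delta_p(x,\Pi_Dy)+\Delta_p(\Pi_Dy,y)\le\Delta_p(x,y)\qquad(x\in D).\tag{3}$$

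**Lemma 2.1** ([14]; see [16, Lemma 2.4]). *If $\{x_n\}$ and $\{y_n\}$ are bounded and $\Delta_p(x_n,y_n)\to0$, then $\|x_n-y_n\|\to0$.*

**Definition 2.2.** A mapping $U:X\to X$ with fixed point set $F(U)\ne\emptyset$ is *Bregman weak relatively nonexpansive* if $\Delta_p(v,Ux)\le\Delta_p(v,x)$ for all $v\in F(U)$ and $x\in X$, and if $x_n\to v$ and $x_n-Ux_n\to0$ imply $v\in F(U)$.

For maximal monotone $B$ and $\lambda>0$, the resolvent $R=\mathrm{Res}^{\lambda B}=(J+\lambda B)^{-1}J$ is single-valued and everywhere defined. It satisfies $F(R)=B^{-1}0$ and the inequality in Definition 2.2 [1, 19]. If $x_n\to v$ and $Rx_n\to v$, then $(Jx_n-JRx_n)/\lambda\in B(Rx_n)$ tends to $0$, so $0\in Bv$. Thus $R$ is Bregman weak relatively nonexpansive whenever $B^{-1}0\neq\emptyset$.

For $U$ as in Definition 2.2, put
$$H_U(w)=\{x\in X:\Delta_p(x,Uw)\le\Delta_p(x,w)\}.$$
This set is a closed half-space or all of $X$, and it contains $F(U)$.

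**Lemma 2.3.** *If $w_k\to v$ and $v\in H_U(w_k)$ for all $k$, then $v\in F(U)$.*

**Proof.** We have $\Delta_p(v,Uw_k)\le\Delta_p(v,w_k)\to0$. Hence $\{Uw_k\}$ is bounded, and $Uw_k\to v$ by Lemma 2.1. Definition 2.2 now applies. $\square$

Let $E=E_1\times E_2$ with the maximum norm, and let $G(A)\subset E$ be the graph of $A$. A set is *weakly $\sigma$-compact* if it is a countable union of weakly compact sets. The algorithm accesses $A$ through the following object.

**Definition 2.4.** A *model* of $A$ is a sequence of functions $\Psi_1\le\Psi_2\le\cdots$ from $E$ to $[0,+\infty]$ such that every set $\{\Psi_n\le c\}$, $c\in\mathbb R$, is weakly compact, and $\Psi=\sup_n\Psi_n$ is finite exactly on $G(A)$.

A subset of a Polish space is *analytic* if it is a continuous image of a Polish space. Borel sets are analytic, and analytic sets are stable under continuous images and finite intersections. We use two published results.

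**Lemma 2.5** (see [17, Chapter 2]). *A continuous convex function on a reflexive Banach space is Fréchet differentiable on a dense $G_\delta$ set.*

**Lemma 2.6** (Hurewicz; see [11, Theorem 21.18]). *Let $D$ be an analytic subset of a Polish space $Y$. If $D$ is not an $F_\sigma$ set, there is a set $\Lambda\subset Y$, homeomorphic to the Cantor set, such that $\Lambda\setminus D$ is countable and dense in $\Lambda$.*

## 3 Main results

In this section and the next, problem (1) is consistent.

**Algorithm 3.1.** Take a model $\{\Psi_n\}$ of $A$, a number $\lambda>0$ and a bounded real sequence $\{\theta_n\}$. Put $R_i=\mathrm{Res}^{\lambda B_i}$, $C_1=C$ and $Q_1=E_2$. Choose $x_0,x_1\in E_1$ and $y_0,y_1\in E_2$. For $n\ge1$, compute
$$\begin{cases}
w_n=J^{-1}\bigl(Jx_n+\theta_n(Jx_n-Jx_{n-1})\bigr),\\
u_n=J^{-1}\bigl(Jy_n+\theta_n(Jy_n-Jy_{n-1})\bigr),\\
C_{n+1}=C_n\cap H_T(w_n)\cap H_{R_1}(w_n),\\
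Q_{n+1}=Q_n\cap H_{R_2}(u_n),\\
(x_{n+1},y_{n+1})\in\operatorname{argmin}\{\Psi_n(z):z\in C_{n+1}\times Q_{n+1}\}.
\end{cases}\tag{4}$$

We write
$$z_n=(x_n,y_n),\qquad P_n=C_n\times Q_n,\qquad P_\infty=\bigcap_nP_n,\qquad S=\{(x,Ax):x\in\mathrm{Sol}\}.$$

**Lemma 3.2.** *Algorithm 3.1 is well defined, and $S\subset P_\infty$.*

**Proof.** Each cut contains the fixed point set of its mapping. By induction, $P_{n+1}$ is therefore a closed convex set containing $S$. Fix $s\in S$. The set $P_{n+1}\cap\{\Psi_n\le\Psi(s)\}$ is weakly compact and contains $s$. Since $\Psi_n$ is weakly lower semicontinuous, the minimum in (4) is finite and attained. $\square$

**Lemma 3.3.** *The sequence $\{z_n\}$ is bounded, and $m_n=\Psi_n(z_{n+1})$ increases to a finite limit $m$. Every weak subsequential limit $z$ of $\{z_n\}$ belongs to $G(A)\cap P_\infty$ and satisfies*
$$\Psi(z)=m=\min_{P_\infty}\Psi.$$

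**Proof.** The sets $P_n$ decrease and the functions $\Psi_n$ increase, so $m_n$ is nondecreasing. For $s\in P_\infty$ we have $m_n\le\Psi_n(s)\le\Psi(s)$. Thus $m\le\inf_{P_\infty}\Psi<\infty$.

For $n\ge j$, the point $z_{n+1}$ lies in the weakly compact set $P_{j+1}\cap\{\Psi_j\le m\}$. This gives boundedness, and shows that $z$ lies in each of these sets. Hence $z\in P_\infty$ and $\Psi(z)\le m$. In particular, $z\in G(A)$. $\square$

**Lemma 3.4.** *Suppose that $z_{n_k}\to z$ in norm. If the whole sequence $\{z_n\}$ converges in norm, or if $\theta_n\to0$, then $z\in S$ and $z$ minimizes $\Psi$ on $S$.*

**Proof.** By Lemma 3.3, $z=(v,Av)\in P_\infty$. Under either hypothesis, both inertial terms in (4) tend to zero. Since $J$ is a homeomorphism, $w_{n_k}\to v$ and $u_{n_k}\to Av$. Moreover,
$$v\in C\cap H_T(w_{n_k})\cap H_{R_1}(w_{n_k}),\qquad Av\in H_{R_2}(u_{n_k}).$$
Lemma 2.3 gives $v\in\mathrm{Sol}$. Minimality follows from Lemma 3.3 and $S\subset P_\infty$. $\square$

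## 4 Strong convergence of Algorithm 3.1

Suppose first that $E_1,E_2$ are separable and that $G(A)=\bigcup_{k\ge1}K_k$, with each $K_k$ weakly compact. Choose weakly compact sets $K_{k,1}\supset K_{k,2}\supset\cdots$ with intersection $K_k$; the choice $K_{k,n}=K_k$ is allowed. Let $O_1,O_2,\dots$ list the closed balls of $E$ with positive rational radii and centers in a countable dense set. Define
$$\kappa_n(z)=\min\{k:z\in K_{k,n}\},\qquad \psi_n(z)=\sum_{j=1}^n3^{-j}\mathbf 1_{E\setminus O_j}(z),\qquad\Psi_n=\kappa_n+\psi_n,\tag{5}$$
where $\min\emptyset=+\infty$. The first term selects a piece of the graph, and the second breaks ties within that piece.

**Theorem 4.1.** *Let $E_1,E_2$ be separable, and let $A$ be any mapping with weakly $\sigma$-compact graph. Then (5) is a model of $A$. For every consistent problem (1), Algorithm 3.1 with this model satisfies*
$$x_n\to v,\qquad y_n\to Av$$
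*in norm, for some $v\in\mathrm{Sol}$.*

**Proof.** The sublevel sets of $\kappa_n$ are finite unions of weakly compact sets. Closed balls are weakly closed, so $\psi_n$ is weakly lower semicontinuous, with values in $[0,1/2]$. Hence $\Psi_n$ has weakly compact sublevel sets.

Both $\kappa_n$ and $\psi_n$ increase with $n$. Their limits are
$$\kappa(z)=\min\{k:z\in K_k\},\qquad\psi(z)=\sum_{j\ge1}3^{-j}\mathbf 1_{E\setminus O_j}(z).$$
Indeed, $\kappa_n\le\kappa$, and if $\kappa_n(z)=k$ for all large $n$, then $z\in K_k$. Thus (5) is a model.

Let $z$ be a weak subsequential limit of $\{z_n\}$. By Lemma 3.3, along the whole sequence,
$$\kappa_n(z_{n+1})+\psi_n(z_{n+1})\longrightarrow\kappa(z)+\psi(z).$$
The first terms are integers and the second terms lie in $[0,1/2]$. Therefore $\kappa_n(z_{n+1})=\kappa(z)$ for large $n$, and $\psi_n(z_{n+1})\to\psi(z)$.

If two sequences of zeros and ones first differ at place $j$, their sums with weights $3^{-i}$ differ by at least $3^{-j}/2$. Consequently, for each fixed $j$ and all large $n$,
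$$z_{n+1}\in O_j\iff z\in O_j.$$
The point $z$ belongs to balls $O_j$ of arbitrarily small radius, so $z_n\to z$ in norm. Lemma 3.4 gives $z\in S$. $\square$

When the graph is weakly sequentially closed, a Bregman distance can be used instead, and separability is not needed. Let $G_1\supset G_2\supset\cdots$ be weakly sequentially closed subsets of $E$ with intersection $G(A)$. For $\gamma\ge0$, put
$$\Phi(x,y)=\Delta_p(x,x_0)+\gamma\Delta_p(y,y_0),\qquad
\Psi_n=\begin{cases}\Phi&\text{on }G_n,\\+\infty&\text{elsewhere.}\end{cases}\tag{6}$$

**Theorem 4.2.** *Let $G(A)$ be weakly sequentially closed and let (1) be consistent. Assume either that $\gamma>0$, or that $\gamma=0$, $G_n=G(A)$ for all $n$, and $A$ is continuous and bounded on bounded subsets of its domain. Then (6) is a model. Run Algorithm 3.1 with this model, and let $M$ be the set of minimizers of $x\mapsto\Phi(x,Ax)$ on $\mathrm{Sol}$.*

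(i) *If $A$ is linear, then $M$ is a singleton $\{v\}$, $x_n\to v$ and $y_n\to Av$.*

(ii) *If $\theta_n\to0$, then $M\ne\emptyset$ and $\operatorname{dist}(x_n,M)\to0$. If also $M=\{v\}$, then $x_n\to v$ and $y_n\to Av$. With the other data fixed, $M$ is a singleton for every $x_0$ in a dense $G_\delta$ subset of $E_1$.*

**Proof.** Under either assumption, the sublevel sets of $\Psi_n$ are bounded and weakly sequentially closed. They are weakly compact by the Eberlein–Šmulian theorem, so (6) is a model.

Suppose that $z_{n_k}\rightharpoonup z$. By Lemma 3.3, $z=(v,Av)$ and $\Phi(z_{n_k})\to\Phi(z)$. Both summands of $\Phi$ are weakly lower semicontinuous, so each converges to its value at $z$. Thus $\|x_{n_k}\|\to\|v\|$, and the Kadec–Klee property gives $x_{n_k}\to v$. If $\gamma>0$, the same argument gives $y_{n_k}\to Av$. If $\gamma=0$, this follows from $y_n=Ax_n$ for $n\ge2$ and the continuity of $A$. Hence every subsequence of $\{z_n\}$ has a further subsequence converging in norm.

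(i) The set $G(A)\cap P_\infty$ is convex, and $\Phi$ is strictly convex on it. By Lemma 3.3, there is only one subsequential limit. So $\{z_n\}$ converges, and Lemma 3.4 applies. Strict convexity also shows that $M$ has only one element.

(ii) By Lemma 3.4, every subsequential limit has the form $(v,Av)$ with $v\in M$. This proves the first two assertions. For the last, define on $E_1^*$
$$\chi(\xi)=\sup_{x\in\mathrm{Sol}}\Bigl\{\langle\xi,x\rangle-\frac{\|x\|^p}{p}-\gamma\Delta_p(Ax,y_0)\Bigr\}.$$
This function is convex, real-valued and bounded above by $\|\xi\|^q/q$, so it is continuous. Each $v\in M$ attains the supremum at $\xi=Jx_0$, whence $M\subset\partial\chi(Jx_0)$. The assertion follows from Lemma 2.5, because $J$ is a homeomorphism. $\square$

For closed linear operators, one value of the adjoint per iteration is enough.

**Corollary 4.3.** *Let $A$ be closed, densely defined and linear, and let (1) be consistent. Let $\{f_j\}\subset\operatorname{dom}A^*$ span a subspace that is dense in $\operatorname{dom}A^*$ for the graph norm; such a sequence exists if $E_1,E_2$ are separable. Use (6) with $\gamma>0$ and*
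$$G_n=\{(x,y):\langle A^*f_j,x\rangle=\langle f_j,y\rangle,\ 1\le j\le n\}.$$
*Then $(x_n,y_n)\to(v_\gamma,Av_\gamma)$, where $v_\gamma$ minimizes $\Delta_p(x,x_0)+\gamma\Delta_p(Ax,y_0)$ on $\mathrm{Sol}$. Moreover, $v_\gamma\to\Pi_{\overline{\mathrm{Sol}}}\,x_0$ as $\gamma\downarrow0$.*

**Proof.** The annihilator of $G(A)$ is $\{(A^*f,-f):f\in\operatorname{dom}A^*\}$, and the pairs $(A^*f_j,-f_j)$ span a dense subspace of it. Since $G(A)$ is closed, the Hahn–Banach theorem gives $\bigcap_nG_n=G(A)$. Theorem 4.2(i) applies.

Put $\bar v=\Pi_{\overline{\mathrm{Sol}}}\,x_0$. For each $x\in\mathrm{Sol}$,
$$\Delta_p(v_\gamma,x_0)\le\Delta_p(x,x_0)+\gamma\Delta_p(Ax,y_0).$$
Hence $v_\gamma$ stays bounded and $\limsup_{\gamma\downarrow0}\Delta_p(v_\gamma,x_0)\le\Delta_p(\bar v,x_0)$. Now (3) and Lemma 2.1 give $v_\gamma\to\bar v$. $\square$

**Corollary 4.4.** *Let $A:E_1\to E_2$ be bounded and linear, and let (1) be consistent. With $\gamma=0$ and $G_n=G(A)$, the last step of (4) is*
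$$x_{n+1}=\Pi_{C_{n+1}\cap A^{-1}(Q_{n+1})}x_0,\qquad y_{n+1}=Ax_{n+1},$$
*and $x_n\to\Pi_{\mathrm{Sol}}x_0$.*

This special case of Theorem 4.2(i) is the conclusion of [16, Theorem 4.1]. As in (2), each iteration evaluates $A$, $A^*$, $T$ and the two resolvents once.

## 5 Necessity of the assumptions

In this section $E_1,E_2$ are separable, $C=E_1$ and $T=I$. The operator $A$ is fixed, while $B_1$ and $B_2$ vary.

A *resolvent method* is a deterministic procedure that submits queries $(i,\lambda,w)$, with $i\in\{1,2\}$, $\lambda>0$ and $w\in E_i$, and receives the answers $\mathrm{Res}^{\lambda B_i}w$. Each query is a function of the earlier answers, and the output $x_n\in E_1$ is a function of the first $n$ answers. These functions are arbitrary and may use complete knowledge of $A$. Several queries per iteration are covered by repeating outputs. Thus Algorithm 3.1, with a fixed selection of minimizers, is a resolvent method.

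We first construct problems about which such a method learns little. Let $\Omega=\{0,1\}^{\mathbb N}$, and for $\omega\in\Omega$ put
$$t(\omega)=\sum_{k\ge1}3^{-k}\omega_k,\qquad I_j(\omega)=\sum_{k\le j}3^{-k}\omega_k+[0,3^{-j}/2].$$
The map $t:\Omega\to[0,1/2]$ is injective, and the intervals $I_j(\omega)$ decrease to $\{t(\omega)\}$.

Let $\Sigma$ be a space homeomorphic to the Cantor set, and let $\mathcal I\subset\{1,2\}$. For $i\notin\mathcal I$, fix a maximal monotone operator $B_i$. For $i\in\mathcal I$, suppose we are given $h_i\in E_i$ and closed convex sets $L_{i,j}(\sigma)\subset E_i$, for $j\ge1$ and $\sigma\in\Sigma$, with the following properties.

(F1) The sets decrease in $j$, are locally constant in $\sigma$ for each $j$, and all meet one fixed ball.

(F2) With $L_i(\sigma)=\bigcap_jL_{i,j}(\sigma)$, the translates $L_i(\sigma)+th_i$, $t\in\mathbb R$, are pairwise disjoint.

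For $\pi=(\sigma,\omega)\in\Sigma\times\Omega$ and $i\in\mathcal I$, define
$$D_{i,j}(\pi)=L_{i,j}(\sigma)+I_j(\omega)h_i,\qquad
\varphi_{i,\pi}=\sup_j2^{-j}\operatorname{dist}(\cdot,D_{i,j}(\pi))^2,\qquad B_i=\partial\varphi_{i,\pi}.$$
By (F1), there is a constant $\rho$ such that all these distances, evaluated at $x$, are at most $\|x\|+\rho$. Thus $\varphi_{i,\pi}$ is convex and continuous, and $B_i$ is maximal monotone. The set $L_i(\sigma)$ is nonempty by weak compactness, so $\min\varphi_{i,\pi}=0$ and
$$B_i^{-1}0=\bigcap_jD_{i,j}(\pi)=L_i(\sigma)+t(\omega)h_i.\tag{7}$$

**Lemma 5.1.** *Let $x_n(\pi)$ be the outputs of a resolvent method on these problems, and let $f\in E_1^*$ and $c\in\mathbb R$. Suppose that, for every $\sigma$ in a dense subset of $\Sigma$ and every $\omega\in\Omega$,*
$$\langle f,x_n(\sigma,\omega)\rangle<c\quad\text{for infinitely many }n.\tag{8}$$
*Then (8) holds on a dense $G_\delta$ subset of $\Sigma\times\Omega$.*

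**Proof.** Call a query $(i,\lambda,w)$ a *hit* if $i\in\mathcal I$ and $w\in B_i^{-1}0$.

*Step 1. If a query is not a hit for $\pi$, its answer is the same for all $\pi'$ near $\pi$.*

Only $i\in\mathcal I$ needs proof. Let $y$ be the answer, so that $Jw-Jy\in\lambda\partial\varphi_{i,\pi}(y)$. If $y\in B_i^{-1}0$, then $0\le\varphi_{i,\pi}\le\|\cdot-y\|^2$. This forces $\partial\varphi_{i,\pi}(y)=\{0\}$ and $w=y$, which is a hit. Hence $\varphi_{i,\pi}(y)>0$, and for some $N$,
$$\max_{j\le N}2^{-j}\operatorname{dist}(y,D_{i,j}(\pi))^2>2^{-N}(\|y\|+\rho)^2.$$
This strict inequality persists near $y$, so the terms with $j>N$ do not affect the supremum there. For $\pi'$ near $\pi$, the first $N$ sets are unchanged and the same bound holds for the remaining terms. Thus $\varphi_{i,\pi'}=\varphi_{i,\pi}$ near $y$. Their subdifferentials at $y$ agree, and the answer is again $y$.

*Step 2. For fixed $\sigma$, the run contains a hit for only countably many $\omega$.*

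Suppose that the first hit for $(\sigma,\omega)$ is query number $m$. Apply Step 1 successively to the earlier queries. We obtain a cylinder set $V\subset\Omega$ containing $\omega$ on which query number $m$ is constant. By (7) and (F2), this query is a hit for only one element of $V$. Hence the pair $(m,V)$ determines $\omega$, and there are countably many such pairs.

*Step 3.* Let $U_m$ be the interior of the set of those $\pi$ for which $\langle f,x_n(\pi)\rangle<c$ for some $n\ge m$. By Step 2, every nonempty open set contains a point $\pi$ that satisfies (8) and whose run has no hit. By Step 1, each output is constant on a neighborhood of this point, so $\pi\in U_m$. Thus every $U_m$ is open and dense, and (8) holds on $\bigcap_mU_m$. $\square$

**Theorem 5.2.** *Let $E_1,E_2$ be separable, and let $A$ be a linear operator with analytic graph. The following are equivalent.*

(a) *$G(A)$ is weakly $\sigma$-compact.*

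(b) *Some resolvent method converges strongly to a solution of every consistent problem.*

(c) *Some resolvent method converges weakly to a solution of every consistent problem.*

**Proof.** Theorem 4.1 gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is clear. Suppose that (c) holds and that $G=G(A)$ is not weakly $\sigma$-compact. In this proof, subscripts $1,2$ on an element of $E$ denote its components.

For $\varepsilon>0$, the closed ball of radius $\varepsilon$ about $0$ in $E$ is compact and metrizable in the weak topology. Its intersection with $G$ is analytic in this topology. That intersection is not an $F_\sigma$ set, since otherwise $G$, the union of its integer multiples, would be weakly $\sigma$-compact. Lemma 2.6 gives a weak Cantor set $\Lambda$ in the ball such that $\Lambda\setminus G$ is countable and dense in $\Lambda$.

*Step 1. Choice of $g,h\in G$, a symmetric set $W\subset E_2$ and a dense set $\mathcal D\subset\Lambda$.*

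Suppose first that the range of $A$ has dimension at least two. Choose $g,h\in G$ with $g_2,h_2$ linearly independent. Then $g_1,h_1$ are independent as well. Let $f,f'\in E_1^*$ be biorthogonal to $g_1,h_1$. Take $\varepsilon$ so small that $\varepsilon\|f\|,\varepsilon\|f'\|\le1/4$ and that, for $i=1,2$, any two vectors within $2\varepsilon$ of $g_i$ and $h_i$, respectively, are independent. Choose $\Lambda$ as above, and put
$$W=\{sb:s\in\mathbb R,\ \|b-g_2\|\le2\varepsilon\},\qquad
W'=\{sb:s\in\mathbb R,\ \|b-h_2\|\le2\varepsilon\}.$$
Then $W\cap W'=\{0\}$. If $\alpha$ belongs to both $G+(\{0\}\times W)$ and $G+(\{0\}\times W')$, then $\alpha_1\in\operatorname{dom}A$ and $\alpha_2-A\alpha_1\in W\cap W'$, so $\alpha\in G$. Hence $\Lambda\setminus G$ is the union of
$$\mathcal D=\Lambda\setminus\bigl(G+(\{0\}\times W)\bigr)\tag{9}$$
and the analogous set for $W'$. One of these two sets is somewhere dense in $\Lambda$. Interchange the roles of $g$ and $h$ if necessary, and replace $\Lambda$ by a nonempty relatively clopen subset. We may then assume that $\mathcal D$ is dense in $\Lambda$. Set $\mathcal I=\{1,2\}$.

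Suppose instead that the range has dimension at most one. Then $G\cap(E_1\times\{0\})=\ker A\times\{0\}$ is analytic and has codimension at most one in $G$. It is therefore not weakly $\sigma$-compact, and in particular it is infinite dimensional. Choose independent $g,h$ in this subspace. Choose $f,f'$ and $\varepsilon$ as before, imposing independence only for $i=1$. Apply Lemma 2.6 inside $E_1\times\{0\}$ to obtain $\Lambda$. Set $W=\{0\}$, $\mathcal I=\{1\}$ and $B_2=J$, so that $B_2^{-1}0=\{0\}$. The set (9) is again dense in $\Lambda$.

In both cases, for all $\alpha,\beta\in\Lambda$, the vector $d=g+\beta-\alpha$ satisfies
$$\mathbb Rd_2\subset W,\qquad h_i\notin\mathbb Rd_i\quad(i\in\mathcal I).\tag{10}$$

*Step 2. The problems.*

Identify $\Lambda$ with $\{0,1\}^{\mathbb N}$, and let $\Lambda_j(\alpha)$ be the cylinder of length $j$ containing $\alpha$. For $\sigma=(\alpha,\beta)\in\Sigma=\Lambda\times\Lambda$, put
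$$L_{i,j}(\sigma)=\overline{\operatorname{conv}}\,\{\zeta_i:\zeta\in\Lambda_j(\alpha)\cup(g+\Lambda_j(\beta))\}.$$
Property (F1) holds. The cylinders form bases of weak neighborhoods in $\Lambda$. Therefore the closure of any open half-space containing the segment $[\alpha_i,g_i+\beta_i]$ contains $L_{i,j}(\sigma)$ for large $j$. By separation, $L_i(\sigma)$ equals this segment, and (F2) follows from (10). By (7), in both cases of Step 1,
$$B_i^{-1}0=[\alpha_i,g_i+\beta_i]+t(\omega)h_i,\qquad i=1,2.$$
If $\alpha\in G$, then $\alpha_1+t(\omega)h_1$ is a solution. If $\beta\in G$, then $g_1+\beta_1+t(\omega)h_1$ is a solution.

Suppose that one of $\alpha,\beta$ lies in $G$ and the other in $\mathcal D$. We claim that the solution is unique. A second solution would give $(sd_1,s'd_2)\in G$ for some real $s\ne0$ and $s'$. By (10), this implies $d\in G+(\{0\}\times W)$. Since $g$ and one of $\alpha,\beta$ belong to $G$, the other would belong to $G+(\{0\}\times W)$, contrary to (9).

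*Step 3. The contradiction.*

The sets $\Lambda\cap G$ and $\mathcal D$ are both dense in $\Lambda$. For $\sigma\in(\Lambda\cap G)\times\mathcal D$, uniqueness and (c) give
$$\lim_n\langle f,x_n\rangle=\langle f,\alpha_1\rangle\le\tfrac14.$$
For $\sigma\in\mathcal D\times(\Lambda\cap G)$, they give
$$\lim_n\langle f,x_n\rangle=1+\langle f,\beta_1\rangle\ge\tfrac34.$$
Apply Lemma 5.1 to $(f,1/3)$ and to $(-f,-2/3)$. It follows that $\langle f,x_n(\pi)\rangle$ diverges for all $\pi$ in a dense $G_\delta$ set. Since $\Lambda\setminus G$ is countable, the condition $\alpha\in G$ also defines a dense $G_\delta$ set of parameters. By Baire's theorem, the two sets meet. This yields a consistent problem on which $\{x_n\}$ does not converge weakly, contradicting (c). $\square$

The next theorem explains the weight $\gamma>0$ in Corollary 4.3. Recall that $\Pi_{\mathrm{Sol}}0$ is the solution of least norm.

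**Theorem 5.3.** *Let $E_1,E_2$ be separable, and let $A$ be closed, densely defined and linear. There is a resolvent method that converges to $\Pi_{\mathrm{Sol}}0$ whenever $\mathrm{Sol}$ is nonempty and closed if and only if $A$ is bounded. This holds for weak as well as for strong convergence.*

**Proof.** For bounded $A$, use Corollary 4.4. Suppose that $A$ is unbounded and that a weakly convergent method of the stated kind exists.

Since $A$ is closed and $E_2$ is reflexive, $\operatorname{dom}A^*$ is dense in the separable space $E_2^*$. Choose $f_1,f_2,\dots\in\operatorname{dom}A^*$ separating the points of $E_2$. The subspace
$$N_k=\{x\in\operatorname{dom}A:\langle A^*f_i,x\rangle=0\text{ for }i\le k\}$$
is relatively closed and of finite codimension in $\operatorname{dom}A$, so $A$ is unbounded on it. Choose $e_k\in N_k$ with $\|e_k\|\le1/4$ and $\|Ae_k\|\ge k$. By the uniform boundedness principle, after passing to a subsequence and changing signs, there is $f_*\in E_2^*$ with
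$$\langle f_*,Ae_k\rangle\to+\infty,\qquad\langle f_i,Ae_k\rangle=0\quad(i\le k).\tag{11}$$

We claim that every nonempty compact convex set $K\subset E_2$ satisfies
$$\bigcap_j\overline{\operatorname{conv}}\bigl(K\cup\{Ae_k:k\ge j\}\bigr)=K.\tag{12}$$
A point $y$ on the left is a limit of points $(1-s_j)c_j+s_jd_j$, where $s_j\in[0,1]$, $c_j\in K$ and $d_j\in\operatorname{conv}\{Ae_k:k\ge j\}$. Applying $f_*$ shows that $s_j\to0$. Along a subsequence, $c_j\to c\in K$. By (11), $\langle f_i,y\rangle=\langle f_i,c\rangle$ for every $i$, so $y=c$. This proves (12).

The kernel of $A$ is closed. Choose $a\in\operatorname{dom}A$ at distance $1$ from it, and $f\in E_1^*$ vanishing on it with $\|f\|=\langle f,a\rangle=1$. Put $b=Aa\neq0$. By (11), after discarding finitely many terms, each $Ae_k$ is linearly independent of $b$.

Take $\Sigma=\{0,1\}^{\mathbb N}$, $\mathcal I=\{2\}$, $B_1=0$ and $h_2=b/(2\|a\|)$. Define
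$$\nu_j(\sigma)=\max\bigl(\{1\}\cup\{k\le j:\sigma_k=1\}\bigr),$$
$$L_{2,j}(\sigma)=\overline{\operatorname{conv}}\bigl(\{b,Ae_{\nu_j(\sigma)}\}\cup\{Ae_k:k>j\}\bigr).$$
Since $\nu_{j+1}\in\{\nu_j,j+1\}$, property (F1) holds. If $\sigma$ has finitely many ones, then $\nu_j$ is eventually equal to some $\nu$, and (12) gives $L_2(\sigma)=[b,Ae_\nu]$. Otherwise $\nu_j\to\infty$, and (12) gives $L_2(\sigma)=\{b\}$. Thus (F2) holds. In each case $B_2^{-1}0$ is compact, convex and contained in the range of $A$. Hence $\mathrm{Sol}=A^{-1}(B_2^{-1}0)$ is nonempty, closed and convex.

If $\sigma$ has finitely many ones, then $e_\nu+t(\omega)a/(2\|a\|)$ is a solution of norm at most $1/2$. Therefore
$$\lim_n\langle f,x_n\rangle=\langle f,\Pi_{\mathrm{Sol}}0\rangle\le\tfrac12.$$
Such $\sigma$ are dense, while those with infinitely many ones form a dense $G_\delta$ set. By Lemma 5.1 and Baire's theorem, there is a parameter for which $\sigma$ has infinitely many ones and $\langle f,x_n\rangle<3/4$ infinitely often. For this parameter,
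$$\mathrm{Sol}=\Bigl(1+\frac{t(\omega)}{2\|a\|}\Bigr)a+\ker A,$$
and $f\ge1$ on this set. So $\{x_n\}$ does not converge weakly to a solution, a contradiction. $\square$

## 6 Illustrations

**Example 6.1.** Let $E_1=E_2=L^r(0,1)$, $1<r<\infty$, and $Ax=x'$. The outcome depends on the domain.

(a) On $W^{1,r}(0,1)$, the operator is closed, and Corollary 4.3 applies.

(b) On $W^{1,\infty}(0,1)$, it is not closed. Its graph is the union of the weakly compact sets $\{(x,x'):\|x\|_\infty\le k,\ \|x'\|_\infty\le k\}$. Theorem 4.1 therefore finds a Lipschitz solution whenever one exists.

(c) On $C^1[0,1]$, the graph is a continuous image of a separable Banach space, so it is analytic. If it were a countable union of weakly compact sets, Baire's theorem would place the image of a ball of $C^1[0,1]$ inside one of them. This is impossible, since the closure of that image in $L^r\times L^r$ contains pairs whose second component has a jump. By Theorem 5.2, no resolvent method finds a $C^1$ solution whenever one exists.

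**Example 6.2.** The boundary value $Ax=x(0)$, defined on $W^{1,r}(0,1)\subset L^r(0,1)$, is not closable. Its graph is a bounded linear image of a reflexive space, so Theorem 4.1 applies.

**Example 6.3.** On $L^2(0,1)$, let $(Ax)(t)=x(t)\int_0^tx(s)\,ds$. This mapping is continuous and bounded on bounded sets. It is also weakly sequentially continuous, because the primitives of a weakly convergent sequence converge uniformly. Theorem 4.2(ii) applies with $\gamma=0$. For a consistent problem, $\theta_n\to0$ and generic $x_0$, the iterates converge to the solution nearest to $x_0$ in Bregman distance.

**Example 6.4.** Let $E_1=E_2=\ell_2$, $p=2$, and $(Ax)(j)=jx(j)$ on its maximal domain. Take $B_1=B_2=0$, $T=I$, $C=\ell_2$ and $y_0=0$. Then $\mathrm{Sol}=\operatorname{dom}A$ is dense, so a point $x_0\notin\operatorname{dom}A$ has no nearest solution. With the coordinate functionals in Corollary 4.3,
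$$x_{n+1}(j)=\begin{cases}x_0(j)/(1+\gamma j^2),&j\le n,\\x_0(j),&j>n.\end{cases}$$
The limit is the solution $(I+\gamma A^2)^{-1}x_0$.

## 7 Discussion

(i) Scheme (2) cannot be extended to closed, densely defined, unbounded operators between separable spaces by a better deterministic step-size rule. With $x_0=0$, its iterates are projections onto supersets of $\mathrm{Sol}$, so any limit in $\mathrm{Sol}$ is the solution of least norm. Theorem 5.3 shows that such a scheme must fail on some consistent problem.

(ii) The cost of an iteration depends on the model. For $C=E_1$, Corollaries 4.3 and 4.4 require one Bregman projection onto a polyhedron. In Corollary 4.3 the operator $A$ itself is never applied, so the iterates need not lie in its domain. Theorem 4.1 and the nonlinear case of Theorem 4.2 require a global description of the graph and the global solution of possibly nonconvex subproblems. We make no claim of efficiency for these cases.

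(iii) The results of Section 5 concern deterministic methods that must work for all pairs $(B_1,B_2)$. They do not exclude methods for special classes of monotone operators. Necessity in Theorem 5.2 is asserted only for linear operators with analytic graph.

## 8 Conclusion

In separable, uniformly convex and uniformly smooth Banach spaces, the bounded linear operator in the split variational inclusion and fixed point problem can be replaced by any mapping with weakly $\sigma$-compact graph, and an inertial shrinking method still converges strongly on every consistent problem. Among linear operators with analytic graph, no larger class admits a deterministic resolvent method with this property. Among closed, densely defined linear operators, boundedness is exactly what such a method needs in order to reach the solution of least norm in every case. A corresponding necessary condition for nonlinear mappings remains to be found.

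## References

[1] H. H. Bauschke, J. M. Borwein, and P. L. Combettes, *Bregman monotone optimization algorithms*, SIAM J. Control Optim. **42** (2003), 596–636.

[2] H. H. Bauschke, J. Chen, and X. Wang, *A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition*, arXiv:1211.1639.

[3] C. Byrne, Y. Censor, A. Gibali, and S. Reich, *The split common null point problem*, J. Nonlinear Convex Anal. **13** (2012), 759–775.

[4] Y. Censor and S. Dey, *Multi-split multiple-sets implicit convex feasibility seeking as split inverse problems*, arXiv:2610.39991.

[5] Y. Censor and T. Elfving, *A multiprojection algorithm using Bregman projections in a product space*, Numer. Algorithms **8** (1994), 221–239.

[6] I. Cioranescu, *Geometry of Banach Spaces, Duality Mappings and Nonlinear Problems*, Kluwer, Dordrecht, 1990.

[7] P. L. Combettes and Q. V. Nguyen, *Solving composite monotone inclusions in reflexive Banach spaces by constructing best Bregman approximations from their Kuhn–Tucker set*, arXiv:1505.00362.

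[8] C. W. Groetsch, *Stable Approximate Evaluation of Unbounded Operators*, Lecture Notes in Math. 1894, Springer, Berlin, 2007.

[9] H. W. Engl, K. Kunisch, and A. Neubauer, *Convergence rates for Tikhonov regularisation of non-linear ill-posed problems*, Inverse Problems **5** (1989), 523–540.

[10] A. C. Hansen, *On the solvability complexity index, the n-pseudospectrum and approximations of spectra of operators*, J. Amer. Math. Soc. **24** (2011), 81–124.

[11] A. S. Kechris, *Classical Descriptive Set Theory*, Springer, New York, 1995.

[12] K. Kuratowski and C. Ryll-Nardzewski, *A general theorem on selectors*, Bull. Acad. Polon. Sci. **13** (1965), 397–403.

[13] K.-S. Lau, *Almost Chebyshev subsets in reflexive Banach spaces*, Indiana Univ. Math. J. **27** (1978), 791–795.

[14] E. Naraghirad and J.-C. Yao, *Bregman weak relatively nonexpansive mappings in Banach spaces*, Fixed Point Theory Appl. **2013** (2013), 141.

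[15] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[16] M. D. Ngwepe, L. O. Jolaoso, M. Aphane, and U. O. Adiele, *An inertial shrinking projection self-adaptive algorithm for solving split variational inclusion problems and fixed point problems in Banach spaces*, Demonstr. Math. (2024), DOI: 10.1515/dema-2023-0127.

[17] R. R. Phelps, *Convex Functions, Monotone Operators and Differentiability*, 2nd ed., Lecture Notes in Math. 1364, Springer, Berlin, 1993.

[18] G. Pierra, *Decomposition through formalization in a product space*, Math. Programming **28** (1984), 96–115.

[19] S. Reich and S. Sabach, *Two strong convergence theorems for a proximal method in reflexive Banach spaces*, Numer. Funct. Anal. Optim. **31** (2010), 22–44.

[20] S. Reich and T. M. Tuyen, *Two projection methods for solving the multiple-set split common null point problem in Hilbert spaces*, Optimization **69** (2020), 1913–1934.

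[21] W. Takahashi, *The split common fixed point problem and the shrinking projection method in Banach spaces*, J. Convex Anal. **24** (2017), 1015–1028.

[22] W. Takahashi, Y. Takeuchi, and R. Kubota, *Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl. **341** (2008), 276–286.

[23] Y. Tang, *New inertial algorithm for solving split common null point problem in Banach spaces*, J. Inequal. Appl. **2019** (2019), 17.

[24] M. O. Uba, *Perturbation-resilient inertial Krasnosel'skii-type hybrid retractions for generalized nonexpansive mappings*, arXiv:2606.00528.

[25] J. Xu, E. C. Chi, M. Yang, and K. Lange, *A majorization–minimization algorithm for split feasibility problems*, Comput. Optim. Appl. **71** (2018), 795–828.
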